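\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{microtype}
\usepackage[ruled, noline, linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\capa}{cap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\title{Round complexity of symmetric quasi-definite linear systems\\
with inexact solves, for every spectral set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TriCG and TriMR solve a symmetric quasi-definite linear system by means of
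exact solves with its diagonal blocks. Their iteration count is governed by
the degree of a residual polynomial $p$ that is small on a set $\Lambda$
containing the squared preconditioned eigenvalues. We determine what replaces
the degree when the diagonal blocks can only be preconditioned, with condition
number $\kappa>1$. We work in exact arithmetic and count rounds of simultaneous
matrix--vector products, with a number of vectors per round that is independent
of the dimension. For every compact $\Lambda\subset[1,\infty)$ and every
residual tolerance $\varepsilon\le1/16$, the optimal worst-case number of
rounds is, up to absolute constants, the infimum of
$\deg p+\theta^{-1}\log(p(-L)/\varepsilon)$. Here $L=\max\Lambda$,
$\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, and $p$ has its zeros in the
convex hull of $\Lambda$ and satisfies $p(0)=1$ and $|p|\le\varepsilon$ on
$\Lambda$. The lower bound holds for all adaptive and randomized methods, and
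it also bounds their total number of products. The upper bound is attained by
an explicit iteration that knows $\Lambda$ and $\kappa$; its total number of
products need not be optimal.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
This paper concerns the cost of solving a symmetric quasi-definite (SQD)
linear system
\begin{equation}\label{eq:system}
\mb{K}\mb{s}=\mb{f},\qquad
\mb{K}=\begin{bmatrix}\mb{M}&\mb{A}\\ \mb{A}^{\top}&-\mb{N}\end{bmatrix},\quad
\mb{s}=\begin{bmatrix}\mb{x}\\ \mb{y}\end{bmatrix},\quad
\mb{f}=\begin{bmatrix}\mb{b}\\ \mb{c}\end{bmatrix},
\end{equation}
with symmetric positive definite blocks $\mb{M}\in\R^{m\times m}$ and
$\mb{N}\in\R^{n\times n}$. Such a system has a unique solution
$\mb{s}_\star$ for every $\mb{A}\in\R^{m\times n}$ \cite{vanderbei}.
Regularized optimization and stabilized discretizations of saddle-point
problems are the main sources of examples \cite{orbanarioli}.

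Montoison and Orban \cite{montoison} derived TriCG and TriMR for
\eqref{eq:system} from the tridiagonalization of Saunders, Simon, and Yip
\cite{ssy}. Each iteration of these methods solves a system with
$\mb{H}=\diag(\mb{M},\mb{N})$. Du and Fan \cite{dufan} showed that their
convergence is controlled by polynomial approximation on a set $\Lambda$ that
contains the spectrum of $(\mb{H}^{-1}\mb{K})^2$. They obtained explicit
bounds when $\Lambda$ is an interval with at most two isolated points added,
and they named the effect of inexact solves as a problem for future work. For
large systems this is the usual situation: one has only a preconditioner
$\mb{P}$ with $\mb{P}\preceq\mb{H}\preceq\kappa\mb{P}$, and every solve with
$\mb{H}$ is itself an iteration.

Several ways of coping with this are known. The inner systems can be solved to
prescribed tolerances \cite{golubOverton,golubYe,simoncini}. The general theory
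of inexact Krylov methods then asks, in the early steps, for an accuracy
comparable to the final tolerance $\varepsilon$, which costs about
$\sqrt\kappa\log(1/\varepsilon)$ inner iterations per step. A fixed number of
inner Chebyshev steps \cite{wathenRees} avoids the logarithm, but it blurs the
spectrum and thus weakens the benefit of clusters and isolated eigenvalues.
Methods of Bramble--Pasciak type \cite{bramble,greif} and accelerated
first-order methods \cite{chenWei,salim} need no solves with $\mb{H}$, and their
standard bounds involve only extreme eigenvalues and singular values. The same
is true of the lower bounds for saddle-point problems in \cite{zhang}. Lower
bounds for general spectral sets are available for a single matrix
\cite{nemirovsky,derezinski}, which corresponds to exact solves. We know of no
earlier result that says how much of the fine structure of $\Lambda$ can be
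used when the solves are inexact.

We answer this question for every compact $\Lambda\subset[1,\infty)$. Our unit
of cost is a \emph{round}, in which $\mb{M}$, $\mb{N}$, $\mb{A}$, and
$\mb{A}^\top$ are applied to a batch of vectors whose size does not depend on
$m$ and $n$. Rounds count the passes over the matrices. Let $L=\max\Lambda$ and
$\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. We prove that, for all
$\kappa>1$ and $\varepsilon\le1/16$, the number of rounds that is necessary and
sufficient to reduce the residual by $\varepsilon$ in the worst case equals
\begin{equation}\label{eq:main}
\frac1\theta\log\frac1\varepsilon+
\inf\Biggl\{\sum_{i=1}^{d}\biggl(1+\frac1\theta\log\Bigl(1+\frac{L}{\xi_i}\Bigr)\biggr)
\;:\;\max_{\lambda\in\Lambda}\prod_{i=1}^d\Bigl|1-\frac{\lambda}{\xi_i}\Bigr|\le\varepsilon\Biggr\}
\end{equation}
up to absolute constant factors. The infimum is over $d$ and over $\xi_i$ in
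the convex hull of $\Lambda$. With exact solves, all zeros of a residual
polynomial have the same price. With inexact solves, a zero at $\xi$ also costs
as much as an inner solve with relative accuracy $\xi/(\xi+L)$.

Formula \eqref{eq:main} separates the mechanisms of fast convergence. If
$\Lambda$ contains $[L/2,L]$, then of the order of $\sqrt\kappa$ rounds per
zero suffice, whatever the rest of $\Lambda$ looks like and however small
$\varepsilon$ is. In this case the refinements of Du and Fan survive. By
contrast, a large isolated point of $\Lambda$, which costs one zero with exact
solves, makes every other zero more expensive. If $\Lambda$ has positive
logarithmic capacity, the optimal number of rounds per exact step is, as
$\varepsilon\to0$, of the order of $1+\theta^{-1}\log(L/\capa\Lambda)$. For
$\kappa\ge2$ we also prove an analogue of \eqref{eq:main} for arbitrary
nonsingular symmetric systems with a positive definite preconditioner that is
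applied inexactly.

Two restrictions should be kept in mind. The worst case is taken over all
dimensions, and the multiplicities of the eigenvalues are not prescribed.
Also, while the lower bound applies to the total number of products, the
matching upper bound concerns rounds.

The main step of the lower bound is a construction that turns a Jacobi matrix
into a banded pencil in which each off-diagonal entry $\beta$ is replaced by a
chain of about $\theta^{-1}\log(L/\beta)$ unknowns. The use of banded examples
goes back to Nemirovsky \cite{nemirovsky}, and our treatment of randomized
methods follows the idea of the block Krylov reduction in
\cite{chewi,derezinski}. The upper bound expands the outer iteration in powers
of the inner error and truncates by total order. Sherstov \cite{sherstov} used
a related device to make polynomials robust to noise, and correction sweeps
are pipelined in a similar way in time integration \cite{christlieb}.

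Section~\ref{sec:model} recalls the bound for TriCG and TriMR and defines the
model, and Section~\ref{sec:prelim} collects two facts about polynomials. The
upper and lower bounds are proved in Sections~\ref{sec:upper}
and~\ref{sec:lower}. Section~\ref{sec:extension} treats general symmetric
systems, Section~\ref{sec:examples} evaluates \eqref{eq:main} for particular
sets, and Section~\ref{sec:conclusion} lists open questions.

\emph{Notation.}
Bold letters stand for matrices and vectors, $\mb{e}_i$ is the $i$th
coordinate vector, and $\spec(\cdot)$ is the set of eigenvalues. We put
$\cF_j=\spn\{\mb{e}_1,\dots,\mb{e}_j\}$, which is the whole space if $j$
exceeds the dimension. For positive definite $\mb{H}$, we use
$\|\cdot\|_{\mb{H}}$ both for the vector norm
$(\mb{v}^\top\mb{H}\mb{v})^{1/2}$ and for the operator norm that it induces.
The Loewner order is written $\preceq$. We write $a\lesssim b$ if $a\le Cb$
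with an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
Logarithms are natural. For a polynomial $p(\lambda)=\sum_ic_i\lambda^i$ we put
$\|p\|_L=\sum_i|c_i|L^i$. This norm is submultiplicative and bounds $|p|$ on
the disc $|\lambda|\le L$. All arithmetic is exact.

\section{TriCG, TriMR, and methods without exact solves}
\label{sec:model}
Fix a nonempty compact set $\Lambda\subset[1,\infty)$, a number $\kappa>1$,
and a tolerance $\varepsilon\in(0,1/16]$. Define
\[
\mu=\min\Lambda,\qquad L=\max\Lambda,\qquad
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \theta=-\log\rho .
\]
Since $2/\sqrt\kappa\le\theta\le2/(\sqrt\kappa-1)$, we have
$1+1/\theta\asymp\sqrt\kappa$. A direct calculation gives
\begin{equation}\label{eq:square}
(\mb{H}^{-1}\mb{K})^2=\diag\bigl(\mb{I}+\mb{M}^{-1}\mb{A}\mb{N}^{-1}\mb{A}^\top,\;
\mb{I}+\mb{N}^{-1}\mb{A}^\top\mb{M}^{-1}\mb{A}\bigr).
\end{equation}
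The eigenvalues of this matrix are the numbers $1+\sigma^2$, where $\sigma$
runs over the singular values of $\mb{M}^{-1/2}\mb{A}\mb{N}^{-1/2}$, together
with $1$ if $m\ne n$. Suppose that they lie in $\Lambda$ and that the
tridiagonalization does not break down. By
\cite[Theorem~4.1, proof of Theorem~5.1, and Section~7]{dufan}, every
polynomial $p$ of degree at most $d$ with $p(0)=1$ then satisfies
\begin{equation}\label{eq:dufan}
\|\mb{s}_\star-\mb{s}_{2d}^{\mathrm{TriCG}}\|_{\mb{H}}
\le\|\mb{f}-\mb{K}\mb{s}_{2d}^{\mathrm{TriMR}}\|_{\mb{H}^{-1}}
\le\max_{\Lambda}|p|\;\|\mb{f}\|_{\mb{H}^{-1}} .
\end{equation}
Let $d(\Lambda,\varepsilon)$ be the least degree of a polynomial with $p(0)=1$
and $|p|\le\varepsilon$ on $\Lambda$. With exact solves, TriMR therefore needs
at most $2d(\Lambda,\varepsilon)$ iterations to reach
\begin{equation}\label{eq:goal}
\|\mb{f}-\mb{K}\mb{s}\|_{\mb{H}^{-1}}\le\varepsilon\|\mb{f}\|_{\mb{H}^{-1}} .
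\end{equation}
We use \eqref{eq:dufan} only for comparison.

Let $\cS(\Lambda,\kappa)$ be the class of all systems \eqref{eq:system}, of any
dimensions, equipped with a symmetric matrix
$\mb{P}=\diag(\mb{P}_M,\mb{P}_N)$, for which
\[
\spec\bigl((\mb{H}^{-1}\mb{K})^2\bigr)\subseteq\Lambda,\qquad
\mb{P}\preceq\mb{H}\preceq\kappa\mb{P}.
\]
A \emph{method} is given $\Lambda$, $\kappa$, $\varepsilon$, $\mb{P}$, and
$\mb{f}$. In one \emph{round} it chooses at most $W$ pairs
$(\mb{u},\mb{v})\in\R^m\times\R^n$ and receives $\mb{M}\mb{u}$,
$\mb{A}^\top\mb{u}$, $\mb{A}\mb{v}$, and $\mb{N}\mb{v}$ for each pair. The
width $W$ may depend on $\Lambda$, $\kappa$, and $\varepsilon$, but not on the
system. The chosen vectors and the output are arbitrary measurable functions
of the data received so far and of a random seed. We denote by
$\cT(\Lambda,\kappa,\varepsilon)$ the least integer $t\ge1$ for which some
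method with $t$ rounds achieves \eqref{eq:goal} with probability at least $1/2$
on each system in $\cS(\Lambda,\kappa)$.

The model contains TriCG and TriMR with inner iterations preconditioned by
$\mb{P}$, under any choice of inner tolerances and with any reorthogonalization,
restarting, or deflation of computed vectors. Each inner or outer iteration
takes one round.

Finally, let $\cP$ be the set of polynomials
$p(\lambda)=\prod_{i=1}^d(1-\lambda/\xi_i)$ with $d\ge0$ and $\xi_i\in[\mu,L]$.
They satisfy
\begin{equation}\label{eq:size}
\|p\|_L=p(-L)=\prod_{i=1}^d(1+L/\xi_i)\ge2^{d}.
\end{equation}
We call $p\in\cP$ \emph{admissible} if $|p|\le\varepsilon$ on $\Lambda$. A high
power of $1-\lambda/L$ is an example. The quantity \eqref{eq:main} is
\begin{equation}\label{eq:Phi}
\Phi(\Lambda,\kappa,\varepsilon)=
\inf_{p\text{ admissible}}\Bigl(\deg p+\frac1\theta\log\frac{p(-L)}{\varepsilon}\Bigr).
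\end{equation}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together state that
$\cT\asymp\Phi$.

\section{Preliminary results on residual polynomials}
\label{sec:prelim}
The first lemma shows that little is lost by requiring the zeros to lie in
$[\mu,L]$. In particular, some admissible polynomial has degree
$d(\Lambda,\varepsilon)$.

\begin{lemma}\label{lem:zeros}
Let $r$ be a polynomial of degree $d$ with $r(0)=1$. There is a polynomial
$q\in\cP$ of degree $d$ such that $|q|\le|r|$ on $[\mu,L]$ and
$q(-L)\le2^d\|r\|_L$.
\end{lemma}

\begin{proof}
Write $r(\lambda)=\prod_i(1-u_i\lambda)$ with $u_i\in\mathbb{C}$. Let $u_i'$ be
the point of $[1/L,1/\mu]$ nearest to $u_i$, and put
$q(\lambda)=\prod_i(1-u_i'\lambda)$. For $\lambda\in[\mu,L]$ we have
$|1/\lambda-u_i'|\le|1/\lambda-u_i|$, and hence $|q(\lambda)|\le|r(\lambda)|$.
Moreover, $1+Lu_i'\le2\max\{1,L|u_i|\}$, and Jensen's formula gives
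\begin{equation}\label{eq:jensen}
\prod_i\max\{1,L|u_i|\}\le\max_{|z|=L}|r(z)|\le\|r\|_L .
\end{equation}
This proves the bound on $q(-L)$.
\end{proof}

The lower bound will first produce one polynomial for each spectral measure.
The next lemma turns these into a single polynomial. The two terms of the
minimum in \eqref{eq:L2} will come from the right-hand sides with
$\mb{b}=\mb{0}$ and with $\mb{c}=\mb{0}$. The second term is $+\infty$ if $\nu$
has an atom at $1$.

\begin{lemma}\label{lem:uniform}
Let $\Omega\subseteq[\mu,L]$ be nonempty and compact, and let $D\ge0$ and
$B\ge1$. Suppose that for every finitely supported probability measure $\nu$ on
$\Omega$ there is $p\in\cP$ with $\deg p\le D$, $p(-L)\le B$, and
\begin{equation}\label{eq:L2}
\int\frac{p(\lambda)^2}{\lambda}\,d\nu
\le\varepsilon^2\min\biggl\{1,\int\frac{d\nu}{\lambda-1}\biggr\}.
\end{equation}
Then there is $q\in\cP$ with $\deg q\le2D$, $q(-L)\le3B^4$, and
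$|q|\le4\varepsilon$ on $\Omega$.
\end{lemma}

\begin{proof}
By \eqref{eq:size}, we may assume that $2^D\le B$. Let $\mathcal{Q}$ be the
compact convex set of real polynomials with $p(0)=1$, $\deg p\le D$, and
$\|p\|_L\le B$. Put $w_1(\lambda)=1/\lambda$ and $w_2(\lambda)=1-1/\lambda$.

For $i=1,2$ and every $\nu$, some $p\in\mathcal{Q}$ satisfies
$\int w_ip^2\,d\nu\le\varepsilon^2$. For $i=1$ this is contained in
\eqref{eq:L2}. For $i=2$, let $Z=\int(\lambda-1)\,d\nu$. If $Z=0$, take $p=1$.
Otherwise apply \eqref{eq:L2} to the measure $Z^{-1}(\lambda-1)\,d\nu$ and
multiply by $Z$.

The integral $\int w_ip^2\,d\nu$ is convex in $p$ and linear in $\nu$. By the
minimax theorem \cite{sion}, for each finite subset of $\Omega$ there is
$p\in\mathcal{Q}$ with $w_ip^2\le\varepsilon^2$ on that subset. By compactness
of $\mathcal{Q}$, there is $p_i\in\mathcal{Q}$ with $w_ip_i^2\le\varepsilon^2$
on all of $\Omega$. Define
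\[
r=1-w_1(1-p_1)^2-w_2(1-p_2)^2=w_1(2p_1-p_1^2)+w_2(2p_2-p_2^2).
\]
Since $\lambda^2$ divides $(1-p_i)^2$, the first expression shows that $r$ is a
polynomial of degree at most $2D$ with $r(0)=1$ and
$\|r\|_L\le1+3(B-1)^2\le3B^2$. The second expression gives
$|r|\le2\varepsilon(\sqrt{w_1}+\sqrt{w_2})+2\varepsilon^2\le4\varepsilon$ on
$\Omega$. Now apply Lemma~\ref{lem:zeros}.
\end{proof}

\section{An upper bound on the number of rounds}
\label{sec:upper}
Let $h=\lceil4/\theta\rceil$, and let $\mb{Q}$ be the approximate inverse of
$\mb{H}$ given by $h$ steps of the Chebyshev iteration with preconditioner
$\mb{P}$. With $T_h$ the Chebyshev polynomial, this means that
\begin{equation}\label{eq:Q}
\bm{\Delta}:=\mb{I}-\mb{Q}\mb{H}
=\frac{1}{\cosh(h\theta)}\,
T_h\Bigl(\frac{(\kappa+1)\mb{I}-2\mb{P}^{-1}\mb{H}}{\kappa-1}\Bigr),\qquad
\|\bm{\Delta}\|_{\mb{H}}\le\delta:=2e^{-h\theta}<\frac1{25}.
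\end{equation}
A product with $\mb{Q}$ takes $h$ solves with $\mb{P}$ and $h-1$ products with
$\mb{H}$.

Algorithm~\ref{alg} runs the same $k$ preconditioned Richardson steps $\ell+1$
times, always from the zero vector. In run $j$, the $i$th inner solve consists
of one correction with $\mb{Q}$, applied to the result of the $i$th inner solve
of run $j-1$. Each run can therefore start one step behind the previous run.

\begin{algorithm}[htb]
\caption{Overlapping runs of a Richardson iteration}
\label{alg}
\KwIn{Right-hand side $\mb{f}$, real step sizes $\omega_1,\dots,\omega_k$,
and an integer $\ell\ge0$}
$\mb{s}_{0,j}=\mb{0}$ for all $j$, and $\mb{z}_{i,-1}=\mb{0}$ for all $i$\;
\For{$a=1,\dots,k+\ell$}{
\ForEach{$(i,j)$ with $i+j=a$, $1\le i\le k$, $0\le j\le\ell$, simultaneously}{
$\mb{z}_{i,j}=\mb{z}_{i,j-1}
+\mb{Q}(\mb{f}-\mb{K}\mb{s}_{i-1,j}-\mb{H}\mb{z}_{i,j-1})$\;
$\mb{s}_{i,j}=\mb{s}_{i-1,j}+\omega_i\mb{z}_{i,j}$\;
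}}
\Return{$\mb{s}_{k,\ell}$}
\end{algorithm}

The algorithm takes $h(k+\ell)$ rounds of width at most $2\min\{k,\ell+1\}$,
each followed by one batch of solves with $\mb{P}$. The following estimate does
not use the block structure of $\mb{K}$.

\begin{theorem}\label{thm:alg}
Let $\mb{K}$ be symmetric and nonsingular, and let
$\mb{0}\prec\mb{P}\preceq\mb{H}\preceq\kappa\mb{P}$. Suppose that the
eigenvalues of $\mb{H}^{-1}\mb{K}$ have moduli in $[\lambda_-,\lambda_+]$,
where $\lambda_->0$, and put $\pi(z)=\prod_{i=1}^k(1-\omega_iz)$. Then
\[
\|\mb{f}-\mb{K}\mb{s}_{k,\ell}\|_{\mb{H}^{-1}}
\le\biggl(\max_{\spec(\mb{H}^{-1}\mb{K})}|\pi|
+e^{-\ell h\theta/2}\,\frac{\lambda_+}{\lambda_-}
\prod_{i=1}^k\bigl(1+3\lambda_+|\omega_i|\bigr)\biggr)\|\mb{f}\|_{\mb{H}^{-1}} .
\]
\end{theorem}

\begin{proof}
For complex $\zeta$ with $|\zeta|<1/\delta$, put
$\mb{R}(\zeta)=(\mb{I}-\zeta\bm{\Delta})^{-1}\mb{Q}$, so that
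$\mb{R}(1)=\mb{H}^{-1}$. Define analytic functions by
$\mb{s}_0(\zeta)=\mb{0}$ and
\[
\mb{z}_i(\zeta)=\mb{R}(\zeta)\bigl(\mb{f}-\mb{K}\mb{s}_{i-1}(\zeta)\bigr),\qquad
\mb{s}_i(\zeta)=\mb{s}_{i-1}(\zeta)+\omega_i\mb{z}_i(\zeta).
\]
Multiply the first relation by $\mb{I}-\zeta\bm{\Delta}$, and sum the Taylor
coefficients of orders $0,\dots,j$ in both relations. The result is the
recurrence of Algorithm~\ref{alg}. Hence $\mb{s}_{k,\ell}$ is the value at
$\zeta=1$ of the Taylor polynomial of degree $\ell$ of $\mb{s}_k(\zeta)$.
Furthermore,
\begin{equation}\label{eq:product}
\mb{s}_\star-\mb{s}_k(\zeta)=\pi\bigl(\mb{R}(\zeta)\mb{K}\bigr)\mb{s}_\star .
\end{equation}
At $\zeta=1$, this shows that the residual of $\mb{s}_k(1)$ is bounded by the
first term of the estimate.

Let $\varrho=1/(2\delta)$. Since $h\theta\ge4$, we have
$\varrho\ge e^{h\theta/2}\ge2$. On the circle $|\zeta|=\varrho$,
\[
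\|\mb{R}(\zeta)\mb{H}\|_{\mb{H}}
=\|(\mb{I}-\zeta\bm{\Delta})^{-1}(\mb{I}-\bm{\Delta})\|_{\mb{H}}
\le2(1+\delta)\le3,
\]
so that $\|\mb{R}(\zeta)\mb{K}\|_{\mb{H}}\le3\lambda_+$. Cauchy's estimate for
the Taylor coefficients of \eqref{eq:product} gives
\[
\|\mb{s}_k(1)-\mb{s}_{k,\ell}\|_{\mb{H}}
\le\sum_{j>\ell}\varrho^{-j}\prod_{i=1}^k\bigl(1+3\lambda_+|\omega_i|\bigr)\|\mb{s}_\star\|_{\mb{H}}
\le\varrho^{-\ell}\prod_{i=1}^k\bigl(1+3\lambda_+|\omega_i|\bigr)\|\mb{s}_\star\|_{\mb{H}} .
\]
It remains to use
$\|\mb{K}\mb{v}\|_{\mb{H}^{-1}}\le\lambda_+\|\mb{v}\|_{\mb{H}}$ and
$\|\mb{s}_\star\|_{\mb{H}}\le\|\mb{f}\|_{\mb{H}^{-1}}/\lambda_-$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Lambda\subset[1,\infty)$ be nonempty and compact, $\kappa>1$, and
$0<\varepsilon\le1/16$. With parameters that depend only on these data,
Algorithm~\ref{alg} achieves \eqref{eq:goal} on every system in
$\cS(\Lambda,\kappa)$ in $\lesssim\Phi(\Lambda,\kappa,\varepsilon)$ rounds. In
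particular, $\cT\lesssim\Phi$.
\end{theorem}

\begin{proof}
Take an admissible $p$, with zeros $\xi_1,\dots,\xi_d$, whose cost in
\eqref{eq:Phi} is at most $2\Phi$. Necessarily $d\ge1$. Use each of the step
sizes $\pm\xi_i^{-1/2}$ twice, so that $k=4d$ and $\pi(z)=p(z^2)^2$. Then
$|\pi|\le\varepsilon^2\le\varepsilon/2$ on the spectrum of
$\mb{H}^{-1}\mb{K}$.

We apply Theorem~\ref{thm:alg} with $\lambda_-=\sqrt\mu$ and
$\lambda_+=\sqrt L$. Since $1+3\sqrt x\le(1+x)^2$ for $x\ge1$, the product in
that theorem is at most $p(-L)^8$. Also,
\begin{equation}\label{eq:cond}
\tfrac12\le|p(\mu)-1|\le(\mu/L)\|p\|_L ,
\end{equation}
and thus $L/\mu\le2p(-L)\le p(-L)^2$. Therefore \eqref{eq:goal} holds for
\[
\ell=\biggl\lceil\frac{2}{h\theta}\log\frac{2p(-L)^9}{\varepsilon}\biggr\rceil .
\]
The number of rounds is
\[
h(k+\ell)\le\Bigl(1+\frac4\theta\Bigr)(4d+1)
+\frac2\theta\log\frac{2p(-L)^9}{\varepsilon}
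\lesssim d+\frac1\theta\log\frac{p(-L)}\varepsilon,
\]
where we used $d\log2\le\log p(-L)$.
\end{proof}

\section{A lower bound for all methods}
\label{sec:lower}
Throughout this section, $t=\cT(\Lambda,\kappa,\varepsilon)$. Our aim is to
construct an admissible polynomial of cost $\lesssim t$. We often use the
inequality $2t+2\le4t$.

\subsection{Reduction to banded systems}

\begin{lemma}\label{lem:local}
Consider a system in $\cS(\Lambda,\kappa)$ with $m=n$ in which $\mb{M}$,
$\mb{N}$, and $\mb{A}$ are pentadiagonal, $\mb{P}_M$ and $\mb{P}_N$ are
multiples of the identity, and $\mb{b},\mb{c}\in\cF_2$. Then \eqref{eq:goal}
holds for some $\mb{s}$ with $\mb{x},\mb{y}\in\cF_{2t+2}$.
\end{lemma}

\begin{proof}
Fix a successful method with $t$ rounds and width $W$. For a large integer $R$,
let $\mb{O}_1$ and $\mb{O}_2$ be independent Haar orthogonal matrices of order
$Rn$. We run the method on the system with blocks
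\[
\mb{O}_1(\mb{I}_R\otimes\mb{M})\mb{O}_1^\top,\qquad
\mb{O}_1(\mb{I}_R\otimes\mb{A})\mb{O}_2^\top,\qquad
\mb{O}_2(\mb{I}_R\otimes\mb{N})\mb{O}_2^\top
\]
and right-hand sides $\mb{O}_1(\mb{e}_1\otimes\mb{b})$ and
$\mb{O}_2(\mb{e}_1\otimes\mb{c})$. It belongs to $\cS(\Lambda,\kappa)$, with the
same multiples of the identity as preconditioners.

We sample $\mb{O}_i$ only as far as it is needed. At any moment it is defined
on a subspace $\mathcal{V}_i$. Conditionally on the past, it is uniformly
distributed among the orthogonal extensions of this partial map. To evaluate
$\mb{O}_i\mb{v}$, we extend the map at random to
$\mathcal{V}_i+\spn\{\mb{v}\}$. To evaluate $\mb{O}_i^\top\mb{u}$, we need the
preimage of the component of $\mb{u}$ orthogonal to $\mb{O}_i\mathcal{V}_i$. If
this component is nonzero, its preimage has a uniformly distributed direction
in $\mathcal{V}_i^\perp$. We generate that direction by projecting a fresh
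standard Gaussian vector $\mb{g}$, which enlarges $\mathcal{V}_i$ to
$\mathcal{V}_i+\spn\{\mb{g}\}$. Both operations preserve the conditional law.
A round consists of evaluations of $\mb{O}_i^\top$, products with the
unrotated blocks, and evaluations of $\mb{O}_i$. At the end we also evaluate
$\mb{O}_i^\top$ on the output.

At most $2(Wt+1)$ Gaussian vectors are used, and we draw them in advance. Write
each of them as $\sum_{j=1}^n\mb{g}_j\otimes\mb{e}_j$, and let
$\mathcal{U}\subseteq\R^R$ be the span of all the resulting vectors
$\mb{g}_j$. Its distribution is orthogonally invariant, and
$\dim\mathcal{U}\le2n(Wt+1)$. Hence the projection $\mb{a}$ of $\mb{e}_1$ onto
$\mathcal{U}^\perp$ satisfies $\|\mb{a}\|\to1$ in probability as $R\to\infty$.

A pentadiagonal matrix maps $\cF_j$ into $\cF_{j+2}$. By induction on the
rounds, the two blocks of the unrotated output lie in
$\mb{e}_1\otimes\cF_{2t+2}+\mathcal{U}\otimes\R^n$. Modulo
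$\mathcal{U}\otimes\R^n$, they equal $\mb{e}_1\otimes\mb{x}$ and
$\mb{e}_1\otimes\mb{y}$ for some $\mb{x},\mb{y}\in\cF_{2t+2}$. Now apply
$(\mb{a}/\|\mb{a}\|)^\top\otimes\mb{I}_n$ to both blocks of the unrotated
residual. This does not increase the weighted norm, and the result is
$\|\mb{a}\|(\mb{f}-\mb{K}\mb{s})$. With probability at least $1/2$, therefore,
\[
\|\mb{a}\|\min_{\mb{x},\mb{y}\in\cF_{2t+2}}\|\mb{f}-\mb{K}\mb{s}\|_{\mb{H}^{-1}}
\le\varepsilon\|\mb{f}\|_{\mb{H}^{-1}} .
\]
The minimum is not random and does not depend on $R$. Let $R\to\infty$.
\end{proof}

All our examples have $\mb{M}=\mb{P}_M=\mb{I}$, so only one block is inexact.
They are conveniently described by $\mb{N}$ and the Schur complement
$\mb{S}=\mb{N}+\mb{A}^\top\mb{A}$.

\begin{lemma}\label{lem:schur}
Let $\mb{N}$ and $\mb{S}$ be symmetric pentadiagonal matrices with
$\spec(\mb{N})\subseteq[\kappa^{-1/2},\kappa^{1/2}]$ and
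$\spec(\mb{N}^{-1}\mb{S})\subseteq\Lambda$, and let $\mb{g}\in\cF_2$. There is
$\mb{y}\in\cF_{2t+2}$ such that
\begin{equation}\label{eq:schur}
\|\mb{g}+\mb{S}\mb{y}\|_{\mb{S}^{-1}}^2\le\varepsilon^2
\min\bigl\{\mb{g}^\top\mb{N}^{-1}\mb{g},\;
\mb{g}^\top(\mb{S}-\mb{N})^{-1}\mb{g}\bigr\},
\end{equation}
where the second term is read as $+\infty$ if $\mb{S}-\mb{N}$ is singular.
\end{lemma}

\begin{proof}
The matrix $\mb{S}-\mb{N}$ is positive semidefinite. Cholesky factorization in
reverse order, with a limit argument in the singular case, gives a lower
triangular pentadiagonal $\mb{A}$ with $\mb{A}^\top\mb{A}=\mb{S}-\mb{N}$. Take
$\mb{M}=\mb{P}_M=\mb{I}$ and $\mb{P}_N=\kappa^{-1/2}\mb{I}$. Since $\mb{A}$ is
square, both blocks in \eqref{eq:square} have the spectrum of
$\mb{N}^{-1}\mb{S}$. The system thus belongs to $\cS(\Lambda,\kappa)$.

Take $(\mb{b},\mb{c})=(\mb{0},\mb{g})$ or
$(\mb{b},\mb{c})=(-\mb{A}^{-\top}\mb{g},\mb{0})$, according to which term
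attains the minimum in \eqref{eq:schur}. That minimum is then
$\|\mb{f}\|_{\mb{H}^{-1}}^2$. In both cases $\mb{c}-\mb{A}^\top\mb{b}=\mb{g}$,
and $\mb{b},\mb{c}\in\cF_2$ because $\mb{A}^\top$ is upper triangular. Let
$\mb{s}$ be given by Lemma~\ref{lem:local}, and let $\mb{r}_1$ and $\mb{r}_2$ be
the blocks of its residual. Then
$\mb{r}_2-\mb{A}^\top\mb{r}_1=\mb{g}+\mb{S}\mb{y}$. For every $\mb{v}$, the
Cauchy--Schwarz inequality gives
\[
\mb{v}^\top(\mb{r}_2-\mb{A}^\top\mb{r}_1)
\le\bigl(\|\mb{v}\|_{\mb{N}}^2+\|\mb{A}\mb{v}\|^2\bigr)^{1/2}
\|\mb{f}-\mb{K}\mb{s}\|_{\mb{H}^{-1}}
\le\varepsilon\|\mb{v}\|_{\mb{S}}\|\mb{f}\|_{\mb{H}^{-1}},
\]
which implies \eqref{eq:schur}.
\end{proof}

\subsection{The cost of a single solve}
Let $\mb{C}_n=[\rho^{|i-j|}]_{i,j=1}^n$ be the Kac--Murdock--Szeg\H{o} matrix
\cite{kms}. Its inverse is tridiagonal. It is a Toeplitz matrix with symbol
$(1-\rho^2)/|1-\rho e^{\mathrm{i}\phi}|^2$, and this symbol takes values in
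$[\kappa^{-1/2},\kappa^{1/2}]$. The spectra of $\mb{C}_n$ and $\mb{C}_n^{-1}$
therefore lie in the same interval.

\begin{lemma}\label{lem:single}
We have $\log\bigl(L/(\mu\varepsilon)\bigr)\le8\theta t$. In particular,
$\theta t\ge1/3$.
\end{lemma}

\begin{proof}
Put $n=2t+2$ and
\begin{equation}\label{eq:single}
\mb{N}=\mb{C}_{n+1}^{-1},\qquad
\mb{S}=L\mb{N}-(L-\mu)\mb{e}_1\mb{e}_1^\top,\qquad\mb{g}=\mb{e}_1 .
\end{equation}
The eigenvalues of $\mb{N}^{-1}\mb{S}$ are $\mu$ and $L$, and
$\mb{S}\mb{C}_{n+1}\mb{e}_1=\mu\mb{e}_1$. It follows that
$\mb{g}^\top\mb{S}^{-1}\mb{g}=1/\mu$ and that the minimum in \eqref{eq:schur}
equals $\min\{1,1/(\mu-1)\}\le2/\mu$.

Let $\mb{N}_n$ and $\mb{S}_n$ be the leading submatrices of order $n$. The
matrix $\mb{N}_n^{-1}$ is the Schur complement of the last diagonal entry of
$\mb{C}_{n+1}$, so its first entry is $1-\rho^{2n}$. By the Sherman--Morrison
formula,
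\[
\mb{e}_1^\top\mb{S}_n^{-1}\mb{e}_1=\frac1{\mu+\eta},\qquad
\eta=\frac{L\rho^{2n}}{1-\rho^{2n}} .
\]
Lemma~\ref{lem:schur} now gives
\[
\frac1\mu-\frac1{\mu+\eta}
=\min_{\mb{y}\in\cF_n}\|\mb{g}+\mb{S}\mb{y}\|_{\mb{S}^{-1}}^2
\le\frac{2\varepsilon^2}\mu .
\]
Thus $L\rho^{2n}\le\eta\le4\varepsilon^2\mu\le\varepsilon\mu$, and $2n\le8t$.
\end{proof}

\subsection{Stretching a Jacobi matrix}
We come to the main construction. It reproduces a given Jacobi matrix inside a
banded pencil, in such a way that a weak coupling becomes a long distance. The
only eigenvalue that it adds is $L$.

\begin{lemma}\label{lem:stretch}
Let $\mb{T}$ be a symmetric tridiagonal matrix of order $r$ with diagonal
entries $\alpha_j\le L/4$ and off-diagonal entries $\beta_j\in(0,L/8]$. There
are a symmetric tridiagonal $\mb{N}$ with
$\spec(\mb{N})\subseteq[\kappa^{-1/2},\kappa^{1/2}]$, a matrix $\mb{G}$ with $r$
rows, and an integer $k$ with $1\le k\le\min\{r,3t\}$ such that the following
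hold.
\begin{enumerate}
\item[(a)] $\mb{G}\mb{N}^{-1}\mb{G}^\top=L\mb{I}-\mb{T}$.
\item[(b)] $\mb{S}=L\mb{N}-\mb{G}^\top\mb{G}$ is pentadiagonal, and
$\mb{g}=\mb{G}^\top\mb{e}_1$ lies in $\cF_2$.
\item[(c)] $\mb{G}\cF_{2t+2}\subseteq\cF_k$, and
$\prod_{j=1}^{k-1}\dfrac{5L}{4\beta_j}\le e^{16\theta t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le j<r$, define
\[
n_j=1+\Bigl\lfloor\frac1\theta\log\frac{L}{4\beta_j}\Bigr\rfloor,\qquad
\gamma_j=\bigl(\beta_j\rho^{1-n_j}\bigr)^{1/2},
\]
so that $\gamma_j^2\le L/4$. Put $\gamma_0=\gamma_r=0$ and
\[
\mb{N}^{-1}=\diag(1,\mb{C}_{n_1},1,\mb{C}_{n_2},\dots,\mb{C}_{n_{r-1}},1).
\]
The $j$th of the $r$ displayed ones is in position $i_j=1+\sum_{l<j}(n_l+1)$.
Row $j$ of $\mb{G}$ has the entries
\[
-\gamma_{j-1},\qquad
\bigl(L-\alpha_j-\gamma_{j-1}^2-\gamma_j^2\bigr)^{1/2},\qquad\gamma_j
\]
in positions $i_j-1$, $i_j$, $i_j+1$, and zeros elsewhere. The entries
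$\gamma_0$ and $\gamma_r$ are omitted, and the radicand is at least $L/4$.

The entries of one row belong to different blocks of $\mb{N}^{-1}$, which has a
unit diagonal. The $j$th diagonal entry of $\mb{G}\mb{N}^{-1}\mb{G}^\top$ is
thus $L-\alpha_j$. Rows $j$ and $j+1$ meet only the block $\mb{C}_{n_j}$ in
common, at its first and last positions, which gives the entry
$-\gamma_j^2\rho^{n_j-1}=-\beta_j$. Other pairs of rows meet no common block.
This proves (a). Statement (b) holds because each row is supported on at most
three consecutive positions, and the first row on positions $1$ and $2$.

Let $k\le r$ be the largest index with $i_k-1\le2t+2$. Later rows vanish on
$\cF_{2t+2}$, so $\mb{G}\cF_{2t+2}\subseteq\cF_k$. Since $n_j+1\ge2$, we have
$k\le t+2\le3t$. Finally,
\[
\sum_{j<k}\log\frac{L}{4\beta_j}\le\theta\sum_{j<k}n_j\le4\theta t .
\]
As $L/(4\beta_j)\ge2$ and $5x\le x^4$ for $x\ge2$, this proves (c).
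\end{proof}

We record three consequences. The nonzero eigenvalues of
$\mb{N}^{-1}\mb{G}^\top\mb{G}$ are those of $L\mb{I}-\mb{T}$, and therefore
\begin{equation}\label{eq:spec}
\spec(\mb{N}^{-1}\mb{S})\subseteq\spec(\mb{T})\cup\{L\}.
\end{equation}
The matrix $\mb{Y}=\mb{N}^{-1}\mb{G}^\top$ satisfies
\begin{equation}\label{eq:Y}
\mb{N}\mb{Y}=\mb{G}^\top,\qquad\mb{S}\mb{Y}=\mb{G}^\top\mb{T},\qquad
\mb{G}\mb{Y}=L\mb{I}-\mb{T}.
\end{equation}
Every vector of $\cF_k$ has the form $\psi(\mb{T})\mb{e}_1$ with $\deg\psi<k$.
For each $\mb{y}\in\cF_{2t+2}$, we thus have
\begin{equation}\label{eq:phi}
\mb{Y}^\top(\mb{g}+\mb{S}\mb{y})=(L\mb{I}-\mb{T})\mb{e}_1+\mb{T}\mb{G}\mb{y}
=L\,\varphi(\mb{T})\mb{e}_1,\qquad\varphi(0)=1,\quad\deg\varphi\le k .
\end{equation}

\begin{lemma}\label{lem:measure}
For every finitely supported probability measure $\nu$ on $\Lambda$, there is
$p\in\cP$ of degree at most $4t$ that satisfies \eqref{eq:L2}. If $\nu$ is
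supported in $\Lambda'=\Lambda\cap[0,L/4]$, then $p$ can be chosen so that, in
addition, $p(-L)\le e^{24\theta t}$.
\end{lemma}

\begin{proof}
Let $\nu$ have $r$ atoms and let $\mb{T}$ be its Jacobi matrix, so that
$\mb{e}_1^\top\psi(\mb{T})\mb{e}_1=\int\psi\,d\nu$ for all $\psi$. For $k\le r$,
let $\mb{T}_k$ be the leading submatrix of order $k$. The conjugate gradient
polynomial
\[
p_k(\lambda)=\det(\mb{T}_k-\lambda\mb{I})/\det\mb{T}_k
\]
belongs to $\cP$. It minimizes $\int\varphi^2\lambda^{-1}\,d\nu$ over all
$\varphi$ with $\varphi(0)=1$ and $\deg\varphi\le k$.

First apply Lemma~\ref{lem:schur} with $\mb{N}=\mb{I}$, $\mb{S}=\mb{T}$, and
$\mb{g}=\mb{e}_1$. Here $\mb{g}+\mb{S}\mb{y}=\varphi(\mb{T})\mb{e}_1$ with
$\varphi(0)=1$ and $\deg\varphi\le k:=\min\{r,2t+2\}$. So $p_k$ satisfies
\eqref{eq:L2}, which proves the first statement.

Now let $\nu$ be supported in $\Lambda'$. Then
$\|\mb{T}-(L/8)\mb{I}\|\le L/8$, and Lemma~\ref{lem:stretch} supplies
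$\mb{N}$, $\mb{S}$, $\mb{g}$, and $k$. By \eqref{eq:spec}, we may apply
Lemma~\ref{lem:schur} to them. From \eqref{eq:Y} we get
\[
\mb{g}^\top\mb{N}^{-1}\mb{g}=\int(L-\lambda)\,d\nu\le L,\qquad
\mb{g}^\top(\mb{S}-\mb{N})^{-1}\mb{g}
=\int\frac{L-\lambda}{\lambda-1}\,d\nu\le L\int\frac{d\nu}{\lambda-1},
\]
the latter if $\nu$ has no atom at $1$. For any $\mb{u}$, orthogonal projection
in the $\mb{S}$-inner product gives
$\|\mb{u}\|_{\mb{S}^{-1}}^2\ge
\mb{u}^\top\mb{Y}(\mb{Y}^\top\mb{S}\mb{Y})^{-1}\mb{Y}^\top\mb{u}$. Since
$\mb{Y}^\top\mb{S}\mb{Y}=(L\mb{I}-\mb{T})\mb{T}$, it follows from
\eqref{eq:phi} that
\[
\|\mb{g}+\mb{S}\mb{y}\|_{\mb{S}^{-1}}^2
\ge\int\frac{L^2\varphi^2}{(L-\lambda)\lambda}\,d\nu
\ge L\int\frac{p_k^2}{\lambda}\,d\nu .
\]
So \eqref{eq:schur} again implies \eqref{eq:L2} for $p_k$.

It remains to bound $p_k(-L)$. The eigenvalues of $\mb{T}_k$ lie in
$[\mu,L/4]$. The corner entry of $\mb{T}_k^{-1}$ has modulus
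$\beta_1\cdots\beta_{k-1}/\det\mb{T}_k$, and this is at most $1/\mu$. By
Lemmas~\ref{lem:single} and~\ref{lem:stretch}(c),
\[
p_k(-L)\le\frac{(5L/4)^k}{\mu\,\beta_1\cdots\beta_{k-1}}
\le\frac{5L}{4\mu}\,e^{16\theta t}\le e^{24\theta t}.\qedhere
\]
\end{proof}

\subsection{The upper part of the spectrum}
Lemma~\ref{lem:measure} controls $p(-L)$ only for $\Lambda'$. The last step is
to show that the rest of $\Lambda$ changes the cost by at most a constant
factor.

\begin{theorem}\label{thm:lower}
For every nonempty compact $\Lambda\subset[1,\infty)$, every $\kappa>1$, and
every $\varepsilon\in(0,1/16]$,
\[
\Phi(\Lambda,\kappa,\varepsilon)\lesssim\cT(\Lambda,\kappa,\varepsilon).
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:measure} and~\ref{lem:uniform}, applied on $\Lambda'$, give
$q\in\cP$ with
\[
\deg q\le8t,\qquad q(-L)\le3e^{96\theta t}\le e^{100\theta t},\qquad
|q|\le4\varepsilon\ \text{ on }\Lambda'.
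\]
If $\Lambda'$ is empty, take $q=1$. In either case $|q|\le q(-L)$ on $\Lambda$.
We shall construct $p\in\cP$ such that
\begin{equation}\label{eq:target}
|p|\le4\varepsilon\ \text{ on }\Lambda,\qquad\deg p\lesssim t,\qquad
\log p(-L)\lesssim\theta t .
\end{equation}
This suffices. Indeed, $p^2$ is admissible because
$16\varepsilon^2\le\varepsilon$, and $\log(1/\varepsilon)\le8\theta t$ by
Lemma~\ref{lem:single}.

Suppose first that $\theta\le1$. Take $p=q\cdot(1-\lambda/L)^j$ with
$j=\lceil4\log(q(-L)/\varepsilon)\rceil$. The new factor lies in $[0,1]$ on
$\Lambda$, and it is at most $e^{-j/4}\le\varepsilon/q(-L)$ on $[L/4,L]$. Its
value at $-L$ is $2^j$. Lemma~\ref{lem:single} gives
$j\lesssim\theta t\le t$, and \eqref{eq:target} follows.

Suppose now that $\theta>1$. Apply Lemmas~\ref{lem:measure}
and~\ref{lem:uniform} on all of $\Lambda$, with $B=(1+L/\mu)^{4t}$. We obtain
$a\in\cP$ with $\deg a\le8t$ and $|a|\le4\varepsilon$ on $\Lambda$. If
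$a(-L)\le9^{8t}q(-L)$, then $p=a$ satisfies \eqref{eq:target}.

Otherwise write $a=a_1a_2$ with $a_1,a_2\in\cP$, where $a_2$ collects the zeros
that are at least $L/8$. Then $|a_2|\le1$ on $[0,L/4]$ and
$a_2(-L)\le9^{\deg a_2}$. For a zero $\xi<L/8$ and for $\lambda\ge L/4$,
\[
\Bigl|1-\frac\lambda\xi\Bigr|\ge\frac{L}{4\xi}-1\ge\frac19\Bigl(1+\frac L\xi\Bigr).
\]
Hence $|a_1|\ge9^{-8t}a(-L)>q(-L)$ on $[L/4,L]$. It follows that
$|a_2|\le4\varepsilon/q(-L)$ on $\Lambda\setminus\Lambda'$. So $p=qa_2$ is at
most $4\varepsilon$ in modulus on all of $\Lambda$. Its degree is at most
$16t$, and $p(-L)\le9^{8t}e^{100\theta t}$. Since $\theta>1$, this proves
\eqref{eq:target}.
\end{proof}

The result also has a form that does not refer to methods. Consider the systems
in $\cS(\Lambda,\kappa)$ with square pentadiagonal blocks and diagonal
$\mb{P}$. Algorithm~\ref{alg} defines an approximate inverse $\mb{X}$ with
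$\|\mb{I}-\mb{K}\mb{X}\|_{\mb{H}^{-1}}\le\varepsilon$ whose four blocks have
bandwidth $\lesssim\Phi$. No bandwidth of smaller order works for all these
systems, because the proof of Theorem~\ref{thm:lower} uses $t$ only through the
conclusion of Lemma~\ref{lem:local}. This is an analogue, for preconditioned
spectra, of the decay bounds of Demko, Moss, and Smith \cite{demko}.

\section{Extension to general symmetric linear systems}
\label{sec:extension}
We now drop the block structure and change notation accordingly. Let
$\Omega\subset\R\setminus\{0\}$ be nonempty and compact, and let $\mu$ and $L$
be the least and greatest moduli of its points. Consider all symmetric
$\mb{K}$, $\mb{H}$, and $\mb{P}$ with
\[
\spec(\mb{H}^{-1}\mb{K})\subseteq\Omega,\qquad
\mb{0}\prec\mb{P}\preceq\mb{H}\preceq\kappa\mb{P}.
\]
Thus $\mb{H}$ is an ideal preconditioner for CG or MINRES. A round now returns
$\mb{K}\mb{v}$ and $\mb{H}\mb{v}$ for each chosen vector $\mb{v}$. With this
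change, define $\cT_{\mathrm{sym}}(\Omega,\kappa,\varepsilon)$ as in
Section~\ref{sec:model}.

\begin{theorem}\label{thm:sym}
For $\kappa\ge2$ and $0<\varepsilon\le1/16$,
\[
\cT_{\mathrm{sym}}(\Omega,\kappa,\varepsilon)\asymp\sqrt\kappa\;
\inf\Bigl\{\deg p+\log\frac{\|p\|_L}{\varepsilon}\;:\;
p(0)=1,\ \max_\Omega|p|\le\varepsilon\Bigr\},
\]
where the infimum is over real polynomials.
\end{theorem}

\begin{proof}
Since $\kappa\ge2$, we have $h\asymp1/\theta\asymp\sqrt\kappa$. For the upper
bound, write $p=\prod_{i=1}^d(1-u_i\lambda)$ and use each $\operatorname{Re}u_i$
twice as a step size. Then $|\pi|\le p^2\le\varepsilon/2$ on $\Omega$. By
\eqref{eq:jensen}, the product in Theorem~\ref{thm:alg} is at most
$(4^d\|p\|_L)^2$. As in \eqref{eq:cond}, $L/\mu\le2\|p\|_L$. So
\eqref{eq:goal} is reached with $k=2d$ and
$\ell\lesssim d+\log(\|p\|_L/\varepsilon)$.

For the lower bound, let $t=\cT_{\mathrm{sym}}$. After a change of sign, we may
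assume that $L\in\Omega$. Take $\mb{K}=\mb{S}$ and $\mb{H}=\mb{N}$, both
pentadiagonal, with $\spec(\mb{N})\subseteq[\kappa^{-1/2},\kappa^{1/2}]$ and
$\spec(\mb{N}^{-1}\mb{S})\subseteq\Omega$. The proof of Lemma~\ref{lem:local},
with one orthogonal matrix in place of two, shows that for each
$\mb{g}\in\cF_2$ there is $\mb{y}\in\cF_{2t+2}$ with
\begin{equation}\label{eq:symlocal}
\|\mb{g}+\mb{S}\mb{y}\|_{\mb{N}^{-1}}\le\varepsilon\|\mb{g}\|_{\mb{N}^{-1}} .
\end{equation}

First use \eqref{eq:single}, with $\mu$ replaced by a point
$\lambda_0\in\Omega$ of modulus $\mu$. In the decomposition
\[
\mb{v}:=\mb{S}^{-1}\mb{e}_{n+1}
=L^{-1}\mb{C}_{n+1}(\mb{e}_{n+1}-\rho^n\mb{e}_1)
+\lambda_0^{-1}\rho^n\mb{C}_{n+1}\mb{e}_1,
\]
the two terms have $\mb{N}$-norms at most $1/L$ and $\rho^n/\mu$. Also,
$\mb{v}^\top(\mb{g}+\mb{S}\mb{y})=\rho^n/\lambda_0$ for $\mb{y}\in\cF_n$. Thus
\eqref{eq:symlocal} gives $\rho^n/\mu\le\varepsilon(1/L+\rho^n/\mu)$. It
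follows that $\rho^{2n}\le(2\varepsilon\mu/L)^2\le\varepsilon\mu/L$, so the
conclusion of Lemma~\ref{lem:single} remains valid.

Next let $\nu$ be a finitely supported probability measure on
$\Omega'=\Omega\cap[-L/8,L/8]$, and apply Lemma~\ref{lem:stretch} to its Jacobi
matrix. Since $\mb{Y}^\top\mb{N}\mb{Y}=L\mb{I}-\mb{T}$, the relations
\eqref{eq:phi} and \eqref{eq:symlocal} yield
\[
\int\frac{L^2\varphi^2}{L-\lambda}\,d\nu\le\varepsilon^2\int(L-\lambda)\,d\nu,
\qquad\text{and hence}\qquad\int\varphi^2\,d\nu\le4\varepsilon^2 .
\]
Write $\varphi=1-\lambda\psi$. Then $\deg\psi<k$ and
$\|\psi\|_{L^2(\nu)}\le2/\mu$. We expand $\psi$ in the orthonormal polynomials
$\det(\lambda\mb{I}-\mb{T}_j)/(\beta_1\cdots\beta_j)$, $0\le j<k$. Their
$\|\cdot\|_L$-norms are at most $\prod_{i\le j}5L/(4\beta_i)$, and every factor
of this product is at least $10$. Lemmas~\ref{lem:single}
and~\ref{lem:stretch}(c) therefore give
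\[
\|\varphi\|_L\le1+\frac{4L}\mu\,e^{16\theta t}\le e^{24\theta t},\qquad
\deg\varphi\le k\lesssim\theta t .
\]
By the minimax argument in Lemma~\ref{lem:uniform}, with weight $1$, a single
polynomial $q$ with $q(0)=1$ satisfies these two bounds and
$|q|\le2\varepsilon$ on $\Omega'$. If $\Omega'$ is empty, take $q=1$. Multiply
$q$ by $(1-\lambda^2/L^2)^j$, where
$j=\lceil64\log(\|q\|_L/\varepsilon)\rceil\lesssim\theta t$. The product is at
most $2\varepsilon$ in modulus on $\Omega$. Its square shows that the infimum
in the theorem is $\lesssim\theta t$.
\end{proof}

\section{Capacity bounds and examples}
\label{sec:examples}
We return to SQD systems. If $\Lambda$ has positive logarithmic capacity, let
$\nu_\Lambda$ be its equilibrium measure and let
\begin{equation}\label{eq:green}
g(z)=\int\log|z-\lambda|\,d\nu_\Lambda(\lambda)-\log\capa\Lambda
\end{equation}
be its Green function, which is positive and harmonic outside $\Lambda$. We use
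two classical facts \cite[Section~5.5]{ransford}, \cite{driscoll}. The
Bernstein--Walsh inequality states that
$|p(z)|\le e^{g(z)\deg p}\max_\Lambda|p|$. It is asymptotically sharp, in the
sense that $d(\Lambda,\varepsilon)\sim\log(1/\varepsilon)/g(0)$ as
$\varepsilon\to0$.

\begin{theorem}\label{thm:capacity}
Let $\Lambda\subset[1,\infty)$ be compact with $\capa\Lambda>0$, let
$\kappa>1$, and put $\Gamma=1+\theta^{-1}\log(L/\capa\Lambda)$. For
$0<\varepsilon\le1/16$,
\[
\Gamma\,\frac{\log(1/\varepsilon)}{g(0)}\lesssim\cT(\Lambda,\kappa,\varepsilon)
\lesssim\Gamma\,d(\Lambda,\varepsilon).
\]
Consequently, $\cT\asymp\Gamma\,d(\Lambda,\varepsilon)$ for all $\varepsilon$
below a threshold that depends only on $\Lambda$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to estimate
$\Phi$. Note that $\capa\Lambda\le L/4$. For an admissible $p$, the
Bernstein--Walsh inequality and \eqref{eq:green} give
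\[
\log\frac{p(-L)}\varepsilon\le g(-L)\deg p\le\log\frac{2L}{\capa\Lambda}\,\deg p,
\qquad\log\frac1\varepsilon\le g(0)\deg p .
\]
The first inequality, for $p$ of least degree, proves the upper bound.

On the circle $|z|=2L$ we have $|p(z)|\le p(-2L)\le p(-L)^2$ and
$g(z)\ge\log(L/\capa\Lambda)$. The function
\[
\log\frac{|p(z)|}\varepsilon
-\frac{2\log(p(-L)/\varepsilon)}{\log(L/\capa\Lambda)}\,g(z)
\]
is subharmonic in $\{|z|<2L\}\setminus\Lambda$, and its upper limit at every
boundary point is at most zero. So it is at most zero at $z=0$, that is,
\[
\log\frac{p(-L)}\varepsilon\ge\frac12\log\frac{L}{\capa\Lambda}\cdot
\frac{\log(1/\varepsilon)}{g(0)} .
\]
Together with the lower bound on $\deg p$, this completes the proof.
\end{proof}

Theorem~\ref{thm:capacity} identifies the accuracy that the solves need. A
fixed approximate solver with relative accuracy $\eta\le1$ corresponds to
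$\kappa=1+\eta$ and $\theta\asymp\log(4/\eta)$. The asymptotic rate of exact
solves can then be kept, up to a constant factor in the number of rounds, if
and only if $\log(4/\eta)\gtrsim\log(L/\capa\Lambda)$. This condition does not
involve $\varepsilon$.

We first consider any set $\Lambda$ that contains $[L/2,L]$. Here
$\capa\Lambda\ge L/8$, so Theorem~\ref{thm:capacity} and \eqref{eq:size} give
\[
\cT(\Lambda,\kappa,\varepsilon)\asymp\sqrt\kappa\;d(\Lambda,\varepsilon)
\qquad\text{for all }\varepsilon\le1/16 .
\]
The three bounds of Du and Fan \cite[Theorems~5.1--5.3]{dufan} concern an
interval $[\tau,L]$ with zero, one, or two isolated points to its left. Such
points do not change $g$. If $\tau\le L/2$, then in all three cases
$\cT\asymp\sqrt{\kappa L/\tau}\,\log(1/\varepsilon)$ for sufficiently small
$\varepsilon$.

We next place the isolated point on the right. Let
$\Lambda=[1,\tau]\cup\{L\}$ with $2\le\tau\le L/2$. A Chebyshev polynomial
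multiplied by $1-\lambda/L$ shows that
$d(\Lambda,\varepsilon)\lesssim\sqrt\tau\log(1/\varepsilon)$, uniformly in $L$.
Since $\capa\Lambda=(\tau-1)/4$ and $g(0)\asymp\tau^{-1/2}$,
Theorem~\ref{thm:capacity} yields
\begin{equation}\label{eq:outlier}
\cT\asymp\sqrt{\kappa\tau}\,\log\frac L\tau\,\log\frac1\varepsilon
\qquad\text{for }\kappa\ge2,\ \varepsilon\le1/16 .
\end{equation}
Thus one large singular value of high multiplicity, which is harmless for exact
TriMR, slows every method in the worst case by the factor $\log(L/\tau)$.

In this example, \eqref{eq:outlier} is also the optimal total number of
products. To see this, run MINRES with the fixed preconditioner $\mb{Q}$ from
\eqref{eq:Q}, at $\lesssim\sqrt\kappa$ products per step. By Ostrowski's
theorem, $\spec((\mb{Q}\mb{K})^2)\subseteq[1/2,2\tau]\cup[L/2,2L]$. The
Chebyshev residual polynomial of degree $k\asymp\sqrt\tau\log(1/\varepsilon)$
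for the first interval is bounded by $(CL/\tau)^k$ on the second, with an
absolute constant $C$. A factor $(1-\lambda/(2L))^j$ with
$j\asymp k\log(L/\tau)$ removes this growth.

Finally, let $\Lambda=\{1,4,\dots,4^{r-1}\}$. With exact solves and no
breakdown, TriMR terminates within $2r$ iterations. For all $\kappa>1$ and
$\varepsilon\le1/16$, we claim that
\[
\cT\asymp r+\theta^{-1}\bigl(r^2+\log(1/\varepsilon)\bigr).
\]
The polynomial whose zeros are the points of $\Lambda$ gives the upper bound.
For the lower bound, interpolate an admissible $p$ at these points. The moduli
of the Lagrange basis polynomials at $0$ sum to at most
$\prod_{i\ge1}(1-4^{-i})^{-1}\sum_{j\ge0}3^{-j}\le9/4$. The interpolation error
at $0$ is therefore at least $1-9\varepsilon/4\ge1/2$, which forces
$\deg p\ge r$. Hermite's integral formula on $|z|=2L$ bounds the same error by
\[
p(-2L)\prod_{\lambda\in\Lambda}(\lambda/L)\le p(-L)^2\,2^{-r(r-1)}.
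\]
With \eqref{eq:size}, this gives $\log p(-L)\gtrsim r^2$, as required.

\section{Concluding remarks and future work}
\label{sec:conclusion}
For every compact spectral set, we have determined up to absolute constants the
worst-case number of rounds needed to solve an SQD system whose diagonal blocks
are only preconditioned. The answer is again a problem of polynomial
approximation, in which the value of the polynomial at $-L$ is charged along
with its degree. The lower bound covers all inexact variants of TriCG and TriMR
that access the blocks through products, and it already holds when only one
block is inexact.

The optimal total number of products remains open for a general set $\Lambda$.
It is $\gtrsim\Phi$, and Algorithm~\ref{alg} uses $\lesssim\Phi\deg p$ products
for a nearly optimal $p$. It would also be useful to attain $\Phi$ by a method
that learns its polynomial from the iteration, as TriMR does, and to treat
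prescribed multiplicities, where simple outliers can be deflated. Rounding
errors are not covered by our analysis; in Algorithm~\ref{alg} their effect will
depend on the order of the step sizes.

\end{document}
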